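# On the Existence of a σ-Algebra for Adversarial Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of adversarial robustness rests on the operation $A\mapsto A^\epsilon$, which thickens a classifier by a closed norm ball. We ask whether some σ-algebra of measurable classifiers contains the Borel sets and is closed under this operation. Awasthi, Frank and Mohri state that the universally measurable sets form one. We show that, for every norm on $\mathbb R^d$, this is true when $d\le 2$ and false when $d\ge 3$. For $d\ge4$, the usual axioms of set theory (ZFC) cannot supply any replacement. They do not even decide whether the set on which a Borel classifier is pseudo-certifiably robust must be universally measurable. For $d=3$ the answer depends on the norm, and we determine it for all polyhedral and all strictly convex norms. A replacement exists for $\ell_1$ and $\ell_\infty$, while for $\ell_2$ its existence is equiconsistent with an inaccessible cardinal. The existence of the adversarial Bayes classifier survives these results.

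## 1 Introduction

Classifiers that perform well on clean data can often be fooled by tiny changes to their inputs (Szegedy et al., 2014). A standard response is to minimize the *adversarial risk*, which records an error whenever some point in the closed $\epsilon$-ball around the input is misclassified (Madry et al., 2018). If $A$ is the set labeled $+1$, this risk is computed from the thickened sets $A^\epsilon$ and $(A^C)^\epsilon$. These are uncountable unions of closed balls, so it is not automatic that they have a probability.

One thickening of a Borel set is harmless, because the result is universally measurable. Structural arguments, however, apply the operation repeatedly. For instance, Awasthi et al. (2021) erode a classifier and then thicken it to make it *pseudo-certifiably robust*, that is, a union of closed $\epsilon$-balls. They therefore seek a σ-algebra closed under thickening, and Theorem 3 of their extended version states that the universal σ-algebra is one. The corresponding statement for functions is Theorem 1 of Frank and Niles-Weed (2022), and later work also minimizes the risk over universally measurable sets (Frank, 2024).

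Is the statement true? Its proof asserts that the map $(h,x)\mapsto(h,x+h)$ carries $K\times A$ onto $K\times A^\epsilon$, where $K$ is the ball. The image is in general smaller, and $A^\epsilon$ is only its projection. We show that the statement itself fails for every norm once $d\ge3$.

Does any other σ-algebra work? More concretely, does the set of points at which a Borel classifier is pseudo-certifiably robust always have a probability? These are the main questions of this paper. The answers depend on the dimension, on the shape of the ball, and on the axioms of set theory.

The difficulty is that $A^\epsilon$ is open apart from a thin piece of its boundary. Any complicated behavior must live on that piece, and must then survive a second operation that tends to bury it under open balls. For the cube in $\mathbb R^3$ this obstruction is real, and we use it to build a σ-algebra. In higher dimensions we overcome it for every ball, by arranging Cantor sets at very different scales.

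Section 2 reviews earlier work and Section 3 fixes notation. Section 4 contains the main results. Section 5 shows what remains valid for the adversarial Bayes classifier, and Section 6 determines which additional axioms are needed. Appendices A–C prove the key lemmas, and Appendices D and E prove Theorems 3 and 4.

## 2 Related Work

Erdős and Stone (1970) showed that a sum of two Borel sets need not be Borel. Luiro et al. (2014, Example 2.4) give an example, which they attribute to Hyttinen, in which one summand is the Euclidean ball of $\mathbb R^3$. It wraps a planar set around a cylinder, so that thickening projects the set onto the axis. This is the closest earlier construction, and our Lemma 1 extends it to all norms.

Pydi and Jog (2021) use such an example in adversarial learning. They also show that $A^\epsilon$ is analytic when $A$ is Borel (see also Meunier et al., 2021), and that the Lebesgue σ-algebra is closed under thickening. The latter fact handles distributions with densities, but not data on lower-dimensional sets. Bungert et al. (2023) avoid the problem by using open balls.

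It is classical that projections do not preserve universal measurability (Fremlin, 2003, §439). It is also classical that alternating suprema and infima over arbitrary Borel relations produce projective sets (Kechris, 1995). Our question is whether the single relation $\|x-y\|\le\epsilon$ can do so. Set-theoretic obstructions of other kinds appear in learning theory in Ben-David et al. (2019) and Hanneke et al. (2021).

Lastly, our geometric arguments use theorems of Ewald et al. (1970) and Buczolich (1988). Lemma 6 belongs to a line of results that cover points having several nearest neighbors by Lipschitz surfaces; see Zajíček (1983).

## 3 Problem Setup

Fix a norm on $\mathbb R^d$ and $\epsilon>0$, and let $K$ be the closed $\epsilon$-ball about the origin. After a dilation we may take $\epsilon=1$, and we do so in all proofs. For $A\subset\mathbb R^d$, put

$$A^\epsilon=A+K,\qquad A^{-\epsilon}=((A^C)^\epsilon)^C=\{x: x+K\subset A\},\qquad F(A)=A\setminus (A^{-\epsilon})^\epsilon .$$

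The set $(A^{-\epsilon})^\epsilon$ is the union of the closed $\epsilon$-balls contained in $A$. Thus $F(A)$ consists of the points of $A$ where pseudo-certifiable robustness fails. If the finite Borel measures $\mathbb P_0,\mathbb P_1$ describe the two classes, the adversarial risk is

$$R^\epsilon(A)=\mathbb P_0(A^\epsilon)+\mathbb P_1((A^C)^\epsilon).$$

Measurability for a measure always refers to its completion. We write $\mathcal B$ for the Borel sets and $\mathscr U$ for the *universally measurable* sets, those measurable for every finite Borel measure. A set is *universally null* if it is null for every atomless finite Borel measure. Such sets lie in $\mathscr U$.

**Definition 1.** A σ-algebra $\mathcal A\supset\mathcal B$ on $\mathbb R^d$ is *stable* if $A\in\mathcal A$ implies $A^\epsilon\in\mathcal A$. It is *admissible* if it is stable and contained in $\mathscr U$.

Let $\mathcal C=\{0,1\}^{\mathbb N}$. A *Cantor set* is a homeomorphic copy of $\mathcal C$. Write $\mathbf\Pi^1_0$ for the Borel sets. A subset of a Polish space $X$ is $\mathbf\Sigma^1_{n+1}$ if it is the projection of a $\mathbf\Pi^1_n$ subset of $X\times\mathcal C$, and $\mathbf\Pi^1_{n+1}$ if its complement is $\mathbf\Sigma^1_{n+1}$. The $\mathbf\Sigma^1_1$ sets are called *analytic*. The *σ-projective* sets form the smallest family of subsets of Polish spaces that contains the Borel sets and is closed under complements, countable unions, and images and preimages under Borel maps.

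We use the following standard facts (Kechris, 1995), along with the isomorphism theorem for atomless Borel probability measures.

- Analytic sets are universally measurable, need not be Borel, and are projections of $G_\delta$ subsets of $X\times\mathcal C$.
- Borel preimages of universally measurable sets are universally measurable.
- An uncountable Borel set contains a Cantor set. A continuous map between Polish spaces with uncountable range is injective on some Cantor set.
- (Lusin–Novikov) A Borel set with countable sections is a countable union of graphs of Borel maps with Borel domains.

We also need three results from set theory.

**(S1)** Some non-Lebesgue-measurable subset of $[0,1]$ has the same cardinality as a universally null subset of $\mathcal C$. This is a theorem of ZFC (Grzegorek, 1980; Fremlin, 2003, §439).

**(S2)** The statement that every $\mathbf\Sigma^1_2$ set of reals is Lebesgue measurable fails in Gödel's constructible universe. It holds under Martin's axiom with $2^{\aleph_0}>\aleph_1$ (Jech, 2003, Chapters 25–26). It is therefore independent of ZFC, if ZFC is consistent.

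**(S3)** If ZFC with an inaccessible cardinal is consistent, then so is ZFC with the statement that every set of reals definable from a countable sequence of ordinals is Lebesgue measurable (Solovay, 1970). These sets include the σ-projective ones. Conversely, if every $\mathbf\Sigma^1_3$ set of reals is Lebesgue measurable, then $\aleph_1$ is inaccessible in the constructible universe (Shelah, 1984).

## 4 Main Results

We begin with the two obvious candidates for an admissible σ-algebra.

**Theorem 1.** *For every norm, $\mathscr U$ is stable if and only if $d\le2$, and the same holds for $\mathcal B$. Moreover, if $d\ge3$, there is a subspace $V$ of dimension $d-2$ with the following property. For every atomless Borel probability measure $\mathbb P$ on $V$, some universally null set $A\subset\mathbb R^d$ has $A^\epsilon$ not $\mathbb P$-measurable.*

Thus $R^\epsilon$ can be undefined on $\mathscr U$ even when $\mathbb P_0$ is uniform on a segment. The remaining results depend on how lines touch the ball. For $v\ne0$, let

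$$\Gamma_v=\{k\in K:\ (k+\mathbb Rv)\cap K=\{k\}\}.$$

**Definition 2.** A polytope $K\subset\mathbb R^3$ is *belted* if $\Gamma_e$ contains only vertices whenever $e$ is parallel to an edge.

The cube is belted, since each such $\Gamma_e$ is empty. The octahedron is belted, since $\Gamma_{(1,-1,0)}=\{(0,0,\pm1)\}$ and its edges are all equivalent by symmetry. The regular icosahedron is not belted. In its standard coordinates, its top face is an edge parallel to one horizontal axis, and it has another edge parallel to the other horizontal axis.

**Theorem 2.** *Assume that $d\ge4$ and the norm is arbitrary, or that $d=3$ and $K$ is either strictly convex or a polytope that is not belted. Then the following are equivalent:*

1. *$F(A)\in\mathscr U$ for every Borel set $A$.*
2. *$F(A)\in\mathscr U$ for every σ-compact set $A$.*
3. *Every $\mathbf\Sigma^1_2$ set of reals is Lebesgue measurable.*

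*Hence statement 1 is independent of ZFC, and in the constructible universe there is no admissible σ-algebra.*

**Theorem 3.** *If $d=3$ and $K$ is a belted polytope, then ZFC proves that an admissible σ-algebra exists.*

By Theorem 1, the σ-algebra of Theorem 3 lies strictly between $\mathcal B$ and $\mathscr U$. The table summarizes these results. Independence in the column on admissible σ-algebras also uses Theorem 4 below, and assumes that an inaccessible cardinal is consistent.

| Setting | $\mathscr U$ is stable | An admissible σ-algebra exists | $F(A)\in\mathscr U$ for all Borel $A$ |
|---|---|---|---|
| $d\le2$, any norm | yes | yes | yes |
| $d=3$, belted polytope ($\ell_1$, $\ell_\infty$) | no | yes | yes |
| $d=3$, any other polytope | no | independent | independent |
| $d=3$, strictly convex ($\ell_2$) | no | independent | independent |
| $d\ge4$, any norm | no | independent | independent |

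### 4.1 Proof strategy

Thickening is an existential quantifier, since $x\in A^\epsilon$ means that some point of $x+K$ lies in $A$. It can create complicated sets only when there are uncountably many candidate points to examine. The first two lemmas say when that happens.

**Lemma 1.** *Let $d\ge3$. There are a subspace $V$ of dimension $d-2$ and a homeomorphism $\Psi$ from $V\times\mathcal C$ onto a closed subset of $\mathbb R^d$ such that, for every $G\subset V\times \mathcal C$, the set $\Psi(G)^\epsilon\cap V$ is the projection of $G$ to $V$.*

**Lemma 2.** *Assume that $d=2$, or that $d\ge3$ and $K$ is strictly convex. For every set $A$ there are a Borel set $B$, Borel maps $f_n$ with Borel domains, and a countable union $N$ of Lipschitz images of $\mathbb R^{d-2}$, such that $A^\epsilon$ agrees with $B\cup\bigcup_n f_n^{-1}(A)$ outside $N$.*

For Theorem 2 we must nest two quantifiers. We look for a Cantor family of balls with three properties:

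1) Each ball has uncountably many points that lie in no other ball of the family.
2) The family splits into uncountably many uncountable groups, and the balls in each group share a point that lies in no other ball.
3) The union of the family contains no further ball of the same radius.

We first arrange property 1 with balls that all pass through the origin. We then separate the groups by translations small enough to preserve it.

To make "small enough" precise, call a nondecreasing function $\omega:(0,\infty)\to(0,\infty]$ a *modulus*. A continuous real function $g$ is *$\omega$-flat* if $|g(x)-g(x')|<\omega(\|x-x'\|)$ whenever $x\ne x'$. A statement holds for *sufficiently flat* $g$ if, for some modulus $\omega$, it holds for all $\omega$-flat $g$.

**Lemma 3.** *Let $X$ be a compact subset of a normed space, let $f_1,\dots,f_m:X\to\mathcal C$ be continuous, let $\omega$ be a modulus, and let $\delta>0$. There is a continuous injection $\iota:\mathcal C\to[0,\delta]$ such that every $\iota\circ f_i$ is $\omega$-flat.*

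Given a set $W$ and $w\in W$, call $z$ a *private point* of $w$ if $(z+K)\cap W=\{w\}$.

**Lemma 4.** *Under the hypotheses of Theorem 2, there are a unit vector $v$ and a Cantor set $W\subset\Gamma_v$ with the following properties.*

*(a) Every $w\in W$ has uncountably many private points.*

*(b) If $W_0\subset W$ is compact and $g:W_0\to\mathbb R$ is sufficiently flat with nowhere dense range, then $Y=\{w+g(w)v:w\in W_0\}$ satisfies $(Y^\epsilon)^{-\epsilon}=Y$.*

### 4.2 Formal Proofs of Theorems 1 and 2

**Proof of Theorem 1.** If $d=1$, then $A^\epsilon$ is the union of an open set and two translates of $A$. If $d=2$, the set $N$ in Lemma 2 is countable. In both cases $\mathcal B$ and $\mathscr U$ are stable.

Let $d\ge3$, and take $V$ and $\Psi$ from Lemma 1. Applying that lemma to a Borel set $G$ with non-Borel projection shows that $\mathcal B$ is not stable.

By (S1) and the isomorphism theorem, there is a bijection from a non-$\mathbb P$-measurable set $E\subset V$ onto a universally null set $Z\subset\mathcal C$. We check that its graph $G$ is universally null. Let $\mu$ be an atomless finite measure on $V\times\mathcal C$, let $\nu$ be its second marginal, and let $D$ be the countable set of atoms of $\nu$. The set $G\cap(V\times D)$ is countable, hence null. The rest of $G$ lies in $V\times(Z\setminus D)$, which is null because $\nu$ is atomless off $D$.

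Thus $A=\Psi(G)$ is universally null, while $A^\epsilon\cap V=E$. ∎

**Proof of Theorem 2.** If $A$ is Borel, then $A^{-\epsilon}$ is $\mathbf\Pi^1_1$ and $(A^{-\epsilon})^\epsilon$ is $\mathbf\Sigma^1_2$. So 3 implies 1 by the isomorphism theorem, and clearly 1 implies 2. Assume 2. It suffices to show that every $\mathbf\Sigma^1_2$ set $E\subset\mathcal C$ is universally measurable. Write

$$E=\{s:\ \exists t\ \forall u\ \ (s,t,u)\notin G\}$$

with $G$ a $G_\delta$ subset of $\mathcal C^3$. Take $v$ and $W$ from Lemma 4.

*Choosing private points continuously.* Consider the pairs $(w,j)\in W\times C(\mathcal C,\mathbb R^d)$ such that $j$ is injective and all its values are private points of $w$. They are defined by the closed condition $\sup_u\|j(u)-w\|\le1$ and, for each $n$, two conditions that are open by compactness:

- $j(u)\ne j(u')$ whenever $u,u'$ differ in the $n$th digit;
- $\|j(u)-w'\|>1$ for all $u$ and all $w'\in W$ with $\|w'-w\|\ge1/n$.

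These pairs therefore form a Polish space. Its projection to $W$ is onto, because the private points of each $w$ form an uncountable Borel set. The projection is thus injective on some Cantor set. This gives a Cantor set $W_0\subset W$ and a continuous map $z:W_0\times\mathcal C\to\mathbb R^d$ such that each $z(w,\cdot)$ is an injection into the private points of $w$. By compactness,

$$\omega(\rho)=\inf\{\|z(w,u)-w'\|-1:\ w,w'\in W_0,\ \|w-w'\|\ge\rho,\ u\in\mathcal C\}$$

is a modulus.

*Separating the groups.* Fix a homeomorphism $(s,t)\mapsto w(s,t)$ from $\mathcal C^2$ onto $W_0$. By Lemma 3, choose $\iota$ so that $g(w(s,t))=\iota(s)$ is $\omega$-flat and flat enough for Lemma 4(b). Its range is a Cantor set, hence nowhere dense. Put

$$y(s,t)=w(s,t)+\iota(s)v,\qquad \zeta(s,t,u)=z(w(s,t),u)+\iota(s)v.$$

The $\omega$-flatness of $g$ gives

$$\zeta(s,t,u)\in y(s',t')+K\iff (s,t)=(s',t'),\tag{1}$$

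and the inclusion $W\subset\Gamma_v$ gives

$$\iota(s)v\in y(s',t')+K\iff s=s'.\tag{2}$$

By (1) and the injectivity of each $z(w,\cdot)$, the map $\zeta$ is injective. It is therefore a homeomorphism onto a compact set.

*The classifier.* Let $Y=y(\mathcal C^2)$ and

$$A=Y^\epsilon\setminus\zeta(G).$$

This is a compact set minus a $G_\delta$ set, so it is σ-compact. Lemma 4(b) gives $A^{-\epsilon}\subset Y$, and then (1) gives

$$A^{-\epsilon}=\{y(s,t):\ \forall u\ \ (s,t,u)\notin G\}.$$

By (2), $\iota(s)v\in(A^{-\epsilon})^\epsilon$ exactly when $s\in E$. So $E$ is a continuous preimage of $A\setminus F(A)\in\mathscr U$, as required.

The final assertions follow from (S2), since the existence of an admissible σ-algebra implies statement 1. ∎

### 4.3 Proof Outline for Lemmas 2 and 4 and Theorem 3

Suppose that a strictly convex ball touches $\overline A$ at two nearby points. There is then a plane of directions in which it cannot slide both ways without cutting into $\overline A$. The centers of such balls therefore form a set of codimension two. All other touching balls have finitely many contacts, which gives Lemma 2.

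For Lemma 4, we find either a strictly convex arrangement inside $\Gamma_v$, or a segment in $\Gamma_v$ whose direction $e$ has uncountable $\Gamma_e$. When $d\ge4$, Fubini's theorem forces one of the two to occur.

For a polytope in $\mathbb R^3$, only the edges contribute uncountable quantifiers. We prove Theorem 3 by using sets that become Borel after a null family of lines parallel to an edge is discarded. The belt condition ensures that the set produced by one edge, apart from a Borel piece, is countable along every other edge direction.

## 5 Addressing Existence

For strictly convex norms, Theorem 1 reaches the largest dimension in which the risk can be undefined on $\mathscr U$. The following is immediate from Lemma 2.

**Proposition 1.** *Let $d\ge3$ and let $K$ be strictly convex. If $\mathbb P_0$ and $\mathbb P_1$ vanish on every Lipschitz image of $\mathbb R^{d-2}$, then $R^\epsilon(A)$ is defined for every $A\in\mathscr U$.*

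For general norms and distributions, one can use outer measures and define, for every set $A$,

$$\overline R(A)=\mathbb P_0^*(A^\epsilon)+\mathbb P_1^*((A^C)^\epsilon).$$

This equals $R^\epsilon(A)$ whenever the latter is defined, and in particular for Borel $A$. Borel minimizers are known to exist (Frank and Niles-Weed, 2023). We include a short argument to show that the existence theorem of Awasthi et al. (2021) needs no stable σ-algebra. It combines their use of $\limsup$ with submodularity, as used by Bungert et al. (2023).

**Proposition 2.** *For every norm and all $\mathbb P_0,\mathbb P_1$, some σ-compact, pseudo-certifiably robust set minimizes $\overline R$ over all subsets of $\mathbb R^d$.*

**Proof.** The outer measures $\mathbb P_i^*$ are submodular and continuous along increasing sequences. Thickening is monotone and commutes with unions. Hence $\overline R$ is submodular, and it is lower semicontinuous along monotone sequences of sets. The excess risk $\Delta=\overline R-\inf\overline R$ therefore satisfies $\Delta(A\cup B)\le\Delta(A)+\Delta(B)$. If $\Delta(A_n)\le2^{-n}$, then $\Delta(\bigcup_{n\ge m}A_n)\le2^{1-m}$, so $A=\limsup A_n$ is a minimizer.

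By inner regularity, there is a σ-compact $S\subset A^{-\epsilon}$ with $\mathbb P_1(S^C)=\mathbb P_1^*((A^C)^\epsilon)$. The set $B=S^\epsilon$ satisfies $B\subset A$ and $(B^C)^\epsilon\subset S^C$, so it is also a minimizer. ∎

Exchanging the classes gives a Borel minimizer whose complement is pseudo-certifiably robust.

## 6 Alternative Axioms

Martin's axiom makes $F(A)$ universally measurable for every Borel $A$. An admissible σ-algebra can require much more.

**Theorem 4.**

*(a) If every σ-projective set of reals is Lebesgue measurable, then every norm has an admissible σ-algebra.*

*(b) The converse holds for the $\ell_p$ norm when $d\ge4$ and $1\le p\le\infty$, and when $d=3$ and $1<p<\infty$. In fact, there is a segment with the following property: if all members of some stable σ-algebra are measurable for the uniform distribution on the segment, then every σ-projective set of reals is Lebesgue measurable.*

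*(c) For any norm with $d\ge7$, the existence of an admissible σ-algebra implies that every $\mathbf\Sigma^1_3$ set of reals is Lebesgue measurable.*

*For the norms in (b) and (c), the existence of an admissible σ-algebra is therefore equiconsistent with an inaccessible cardinal.*

The proof is in Appendix E. Together with Theorems 1 and 3, it settles the question for every $\ell_p$ norm in every dimension.

## 7 Conclusion

We studied whether thickening by a closed ball can be carried out inside a σ-algebra of universally measurable classifiers. It can in the plane, and for belted polytopes in $\mathbb R^3$. From dimension four on, ZFC cannot guarantee it for any norm. Distribution-free arguments that iterate the operation should therefore use outer measures, or replace intermediate sets by σ-compact ones as in Proposition 2. Arguments that thicken a Borel set once, or that assume both classes have densities, are unaffected.

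The one case missing from our table is that of norms on $\mathbb R^3$ that are neither polyhedral nor strictly convex.

## A Proofs of Lemmas 1 and 3

Call a linear surjection $\pi$ with nontrivial kernel *sharp* if every boundary point of $\pi K$ has exactly one preimage in $K$. In that case $\pi$ maps the compact set $\Gamma=K\cap\pi^{-1}(\partial\,\pi K)$ homeomorphically onto $\partial\,\pi K$. Fibers over interior points meet $\operatorname{int}K$, so

$$\Gamma=\{k\in K:\ (k+\ker\pi)\cap K=\{k\}\}.\tag{3}$$

If $\ker\pi=\mathbb Rv$ and no segment in $\partial K$ is parallel to $v$, then $\pi$ is sharp and $\Gamma=\Gamma_v$. Such $v$ exist by the theorem of Ewald et al. (1970): the directions of the segments in the boundary of a convex body form a null subset of the sphere.

**Proof of Lemma 1.** If $\pi$ is sharp for $K$ and $\pi'$ is sharp for $\pi K$, then $\pi'\pi$ is sharp for $K$. Projecting $d-2$ times gives a sharp map onto $\mathbb R^2$. Let $V$ be its kernel. The corresponding $\Gamma$ is homeomorphic to a circle, so there is an embedding $\gamma:\mathcal C\to\Gamma$.

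The map $\Psi(x,u)=x+\gamma(u)$ is continuous, injective and proper, so it is a homeomorphism onto a closed set. For $x'\in V$, equation (3) shows that $\Psi(x,u)-x'\in K$ exactly when $x=x'$. ∎

**Proof of Lemma 3.** By uniform continuity, there are $\rho_n>0$ such that, for every $i$, the $n$th digits of $f_i(x)$ and $f_i(x')$ agree whenever $\|x-x'\|<\rho_n$. Choose $a_n>0$ with $a_1\le\delta/2$, $a_{n+1}\le a_n/3$ and $2a_n\le\omega(\rho_n)$. Put $\iota(s)=\sum_n a_ns_n$. If $s$ and $s'$ first differ in the $n$th digit, then

$$a_n/2\le|\iota(s)-\iota(s')|\le 3a_n/2<\omega(\rho_n).$$

This gives both injectivity and flatness. ∎

## B Proof of Lemma 2

Fix a nonempty set $A$, and let $O=A+\operatorname{int}K$, an open set. An *open facet* is the relative interior of a $(d-1)$-dimensional face of $K$.

**Lemma 5.** *If $\Phi$ is an open facet, then $(A+\Phi)\setminus O$ lies in countably many hyperplanes parallel to $\Phi$. The set $A+\Phi$ meets each such hyperplane in a relatively open set. In particular, $O\cup(A+\Phi)$ is Borel.*

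**Proof.** Let $\xi$ be the linear functional equal to $1$ on $\Phi$. For each $x\in A+\Phi$ there is an $n$ such that

$$\{y:\|y-x\|<1/n,\ \xi(y)<\xi(x)\}\subset O.$$

If two points of $(A+\Phi)\setminus O$ have the same $n$ and are at distance less than $1/n$, then $\xi$ takes the same value at both. So $\xi$ takes countably many values on this set. Relative openness holds because each intersection is a union of translates of $\Phi$. ∎

Let $S=\{x:\operatorname{dist}(x,A)=1\}$. A *contact* of $x\in S$ is a vector $u\in\partial K$ with $x+u\in\overline A$. Put

$$\Omega=\{(u_0,u_1)\in\partial K\times\partial K:\ \|u_0-u_1\|<1,\ \|u_0+u_1\|<2\}.$$

**Lemma 6.** *For any norm with $d\ge2$, the points of $S$ having a pair of contacts in $\Omega$ are covered by countably many Lipschitz images of $\mathbb R^{d-2}$.*

**Proof.** Fix $(u_0,u_1)\in\Omega$. These vectors span a plane $\Pi$. Consider the convex cones

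$$C_i=\{h:\ \|u_i+\lambda h\|<1\text{ for some }\lambda>0\}.$$

We have $-u_0\in C_0\cap C_1$, $u_1-u_0\in C_0$ and $u_0-u_1\in C_1$. Up to sign, each nonzero $h\in\Pi$ equals $-\alpha u_0+\beta(u_1-u_0)$ with $\alpha\ge0$. Hence $h$ or $-h$ lies in $C_0\cup C_1$.

We claim that there is a $\delta>0$ with the following property. If $x,x'\in S$ both have a pair of contacts within $\delta$ of $(u_0,u_1)$, and $\|x-x'\|<\delta$, then

$$\operatorname{dist}(x-x',\Pi)\ge\delta\|x-x'\|.\tag{4}$$

Otherwise there are $x_n,x_n'\in S$, each with contact pairs tending to $(u_0,u_1)$, such that $x_n-x_n'=\rho_nh_n$, where $0<\rho_n\to0$ and $h_n\to h\in\Pi\setminus\{0\}$. After swapping the two sequences if necessary, $\|u_i+\lambda h\|<1$ for some $i$ and some $\lambda>0$. Let $u^n\to u_i$ be contacts of $x_n$. For large $n$ we have $\|u^n+\lambda h_n\|<1$, and convexity gives $\|u^n+\rho_nh_n\|<1$. Thus $x_n+u^n\in\overline A$ is at distance less than $1$ from $x_n'\in S$, a contradiction.

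Countably many of these neighborhoods cover $\Omega$. Cutting the corresponding subsets of $S$ into pieces of small diameter, we obtain countably many pieces on each of which (4) holds. On such a piece, the quotient map to $\mathbb R^d/\Pi$ has a Lipschitz inverse. This inverse extends to a Lipschitz map on all of $\mathbb R^d/\Pi\cong\mathbb R^{d-2}$. ∎

**Proof of Lemma 2.** Under either hypothesis, $K$ is the union of its interior, countably many open facets, and the Borel set $\operatorname{ext}K$ of its extreme points. Let $B$ be the union of $O$ and the sets $A+\Phi$ over all open facets $\Phi$. It is Borel by Lemma 5. Let $N$ be the σ-compact cover given by Lemma 6.

Each $x\in S\setminus N$ has only finitely many extreme contacts. Otherwise it would have three at mutual distances less than $1$. Since no two of them form a pair in $\Omega$, all three sides of their triangle would lie in $\partial K$. This is impossible if $K$ is strictly convex. If $d=2$, it forces $K$ to be that triangle, which contradicts symmetry.

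By Lusin–Novikov, countably many partial Borel maps $u_n$ list the extreme contacts of the points of $S\setminus N$. A point $x\notin B\cup N$ belongs to $A^\epsilon$ exactly when $x\in S$ and $x+u_n(x)\in A$ for some $n$. Take $f_n(x)=x+u_n(x)$. ∎

## C Proof of Lemma 4

We use two kinds of configuration.

**Type I.** There is a Cantor set $W\subset\Gamma_v$ satisfying (a), such that every convex combination with positive weights of two or more distinct points of $W$ lies in $\operatorname{int}K+\mathbb Rv$.

**Type II.** The set $\Gamma_v$ contains a segment whose direction $e$ has uncountable $\Gamma_e$.

### C.1 Either configuration suffices

To prove (b), we must place each $y^*\notin Y$ in a closed unit ball that misses $Y$. Suppose that $y^*\notin\operatorname{conv}Y$. Choose a linear functional that is larger at $y^*$ than on $Y$, and let $k$ maximize it on $K$. The ball $y^*+k+K$ then works. So assume from now on that $y^*\in\operatorname{conv}Y\setminus Y$.

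**Type I.** Here $\|y^*-hv\|<1$ for all $h$ in some open interval. Choose such an $h$ outside the range of $g$. The ball $hv+K$ contains $y^*$, and it misses $Y$ because $W\subset\Gamma_v$.

**Type II.** Take $\|e\|=1$, and let $W$ be any Cantor set in the segment. For $k\in\Gamma_e$, the point $w+k$ is private for $w$, so (a) holds.

The vectors $e$ and $v$ are independent. Take $k\in\Gamma_e$ and consider the section of $K$ by the plane $k+\operatorname{span}(e,v)$. The length of its chords parallel to $e$ is a nonnegative concave function on a compact interval. It vanishes somewhere, so it vanishes at an endpoint. Replacing $k$ by the corresponding point of the section, and then by $-k$ if necessary, we may assume that

$$P=\{(a,b):k+ae+bv\in K\}\subset\{b>0\}\cup\{(0,0)\}.$$

By compactness, $\beta(\rho)=\inf\{b:(a,b)\in P,\ |a|\ge\rho\}$ is a modulus.

Both balls $y^*-k+K$ and $y^*+k+K$ contain $y^*$. Suppose that both meet $Y$. Since $Y\subset y^*+\operatorname{span}(e,v)$, there are $w',w''\in W_0$ and nonzero $(a',b'),(a'',b'')\in P$ with

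$$w'+g(w')v=y^*+a'e+b'v,\qquad w''+g(w'')v=y^*-a''e-b''v.$$

Then $w'-w''=(a'+a'')e$ and $g(w')-g(w'')=b'+b''>0$. Hence $w'\ne w''$ and

$$g(w')-g(w'')\ge\beta(\|w'-w''\|/2).$$

This is impossible for sufficiently flat $g$, which proves (b).

### C.2 Arbitrary norms with $d\ge4$

A configuration for the induced norm on a subspace is also one for the whole space, so assume $d=4$. Choose a sharp map $\pi:\mathbb R^4\to\mathbb R^3$ with kernel $\mathbb Rv$. Over a small open square about the origin in the $(x_1,x_2)$-plane, $\pi K$ is the region $\varphi_-\le x_3\le\varphi$. Here $\varphi$ is concave, $\varphi_-$ is convex, and $\varphi_-<\varphi$.

Call a point of the square *$i$-straight* if $\varphi$ is affine on a segment centered there and parallel to the $x_i$-axis. For each $i\in\{1,2\}$, these points form an $F_\sigma$ set.

**Case 1: for some $i$, a line parallel to the $x_i$-axis contains uncountably many points of the square that are not $i$-straight.** Say $i=1$. From these points, discard the countably many endpoints of maximal intervals of the line on which $\varphi$ is affine. Choose a Cantor set among the rest. Let $W\subset\Gamma_v$ be the lift of the graph of $\varphi$ over this Cantor set.

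No chosen point belongs to a nondegenerate interval of the line on which $\varphi$ is affine. So a nontrivial convex combination of points of $W$ projects strictly between the graphs of $\varphi_-$ and $\varphi$. It therefore lies in $\operatorname{int}K+\mathbb Rv$. For the same reason, a supporting line to the graph gives, for each $w\in W$, a linear functional $\phi_w$ whose unique maximizer on $W$ is $w$.

The functional $\xi=x_2\circ\pi$ is constant on $W$. For each $\lambda$ in the interval $\xi(K)$, let $k_\lambda$ maximize $\phi_w$ on $K\cap\{\xi=\lambda\}$. If $w'\in W\setminus\{w\}$, then $k_\lambda+w-w'$ has $\xi$-value $\lambda$ and a larger $\phi_w$-value than $k_\lambda$. It is therefore outside $K$. The uncountably many points $w+k_\lambda$ are thus private, and we have Type I.

**Case 2: there is no such line.** By Fubini's theorem, some point is both 1-straight and 2-straight. A supporting plane of $\pi K$ at the corresponding point of the graph contains both segments. So $\pi K$ has a two-dimensional face. Its preimage in $K$ is a two-dimensional convex subset of $\Gamma_v$, parallel to some plane $\Pi$ through the origin.

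For $y$ in a small open disc about $0$ in $\Pi^\perp$, the section $K\cap(y+\Pi)$ is a planar convex body. Its boundary segments have only countably many directions. The pairs $(y,e)$, with $e\in\Pi$ a unit vector, for which it has a boundary segment parallel to $e$ form an $F_\sigma$ set. By Fubini's theorem, there is an $e$ such that almost every section has no such segment.

In each of these sections, a supporting line parallel to $e$ touches at a single point, and that point belongs to $\Gamma_e$. So $\Gamma_e$ is uncountable, and we have Type II.

### C.3 Polytopes in $\mathbb R^3$ that are not belted

Let $I$ be an edge with direction $e$ such that $\Gamma_e$ contains a point other than a vertex. That point lies in the relative interior of an edge. The tangent cone of $K$ is constant along this open edge, so the whole open edge lies in $\Gamma_e$.

Choose a supporting plane that meets $K$ exactly in $I$, and a unit vector $v$ parallel to this plane but not to $e$. Then $I\subset\Gamma_v$, and we have Type II.

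### C.4 Strictly convex norms on $\mathbb R^3$

We use the following theorem of Buczolich (1988): *every continuous real function on an interval is convex or concave on some nonempty perfect set.*

Every direction now gives a sharp projection. Fix a unit vector $v$ and $k^*\in\Gamma_v$, and choose coordinates with $v=(0,0,1)$ and $k^*=(0,1,0)$. Near $k^*$, the set $\Gamma_v$ is a curve $w(t)=(t,\varphi(t),f(t))$, where $\varphi$ is the concave upper boundary of the projection of $K$ and $f$ is continuous. Restrict $t$ to a compact interval about $0$ on which $\|w(t)-k^*\|<1$.

After replacing $v$ by $-v$ if necessary, $f$ is concave on a perfect set. Choose a Cantor subset of it that omits its minimum and maximum, and let $W$ be the image of this subset under $w(\cdot)$. Strict convexity gives the condition on convex combinations in Type I. It remains to prove (a).

Fix $w\in W$. Some functional $\phi=x_2-\alpha x_1$ is maximized on $K$ only at $w$. By the concavity of $f$, some functional $\psi=x_3-\beta x_1$ attains its maximum over $W$ at $w$. For $\lambda\in[0,1]$, let $k_\lambda$ be the maximizer of $(1-\lambda)\phi+\lambda\psi$ on $K$. It is unique and depends continuously on $\lambda$. For $\lambda<1$, this functional is maximized on $W$ only at $w$, so $w+k_\lambda$ is private.

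We have $k_0=w$. On the other hand $k_1\ne w$, because $\psi$ takes the same value at $w$ and at the interior point $w-k^*$. So the path $k_\lambda$ is nonconstant and takes uncountably many values. We have Type I, which completes the proof of Lemma 4. ∎

## D Proof of Theorem 3

For a direction $e$, let $\pi_e:\mathbb R^3\to\mathbb R^3/\mathbb Re$ be the quotient map. Let $\mathcal T_e$ consist of the sets $A$ with the following property: for every finite Borel measure $\nu$ on the quotient, there is a Borel set $D$ of full $\nu$-measure such that $A\cap\pi_e^{-1}(D)$ is Borel.

This is a translation-invariant σ-algebra containing $\mathcal B$. Taking $\nu$ to be the image of a given measure on $\mathbb R^3$ shows that $\mathcal T_e\subset\mathscr U$.

**Lemma 7.**

*(a) If $A\in\mathcal T_e$ and $I$ is an open segment parallel to $e$, then $A+I\in\mathcal T_e$.*

*(b) If a Borel set $T$ meets every line parallel to $e$ in a countable set, then every universally measurable $X\subset T$ belongs to $\mathcal T_e$.*

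**Proof.** Fix $\nu$. Any countable family of $\nu$-measurable sets becomes Borel after intersection with a suitable Borel set of full measure.

(a) After a translation and a change of coordinates, $I=\{0\}\times(-1,1)\subset\mathbb R^2\times\mathbb R$. Then

$$A+I=\bigcup_{J,J'}\pi_e\big(A\cap(\mathbb R^2\times J)\big)\times J',$$

where the union is over rational open intervals with $J'-J\subset(-1,1)$. Within a Borel set of full measure, each projection is analytic, hence $\nu$-measurable. The opening observation now applies.

(b) By Lusin–Novikov, $T$ is the union of the images of countably many partial Borel sections $\sigma_n$ of $\pi_e$. Apply the same observation to the universally measurable sets $\sigma_n^{-1}(X)$. ∎

**Proof of Theorem 3.** Let $\mathcal A$ be the intersection of the $\mathcal T_e$ over the edge directions of $K$. Then $\mathcal B\subset\mathcal A\subset\mathscr U$, and we must show that $\mathcal A$ is stable.

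Fix $A\in\mathcal A$. Let $O=A+\operatorname{int}K$, and let $B$ be the union of $O$ and the sets $A+\Phi$ over the open facets $\Phi$. Let $\mathcal O$ be the countable family consisting of $O$ and the sets $(A+\Phi)\cap H$, where $H$ is one of the planes that Lemma 5 provides for $\Phi$. Each member of $\mathcal O$ is open or relatively open in a plane, and their union is $B$. We have

$$A^\epsilon=B\ \cup\bigcup_{k\text{ a vertex}}(A+k)\ \cup\bigcup_{I\text{ an open edge}}X_I,\qquad X_I=(A+I)\setminus B.$$

It suffices to show that each $X_I$ lies in $\mathcal A$. If $e$ is parallel to $I$, Lemma 7(a) gives $X_I\in\mathcal T_e$. In particular, $X_I\in\mathscr U$.

Now let $e$ be an edge direction not parallel to $I$. For $U\in\mathcal O$ and each sign, put

$$T_U^\pm=\{x\notin U:\ x\pm te\in U\text{ for all sufficiently small }t>0\}.$$

These sets are Borel, because each set $\{x:x\pm[1/m,1/n]e\subset U\}$ is open or relatively open in a plane. On a line parallel to $e$, the points of $T_U^\pm$ are endpoints of pairwise disjoint open intervals, so there are only countably many. By Lemma 7(b), it is enough to show that the sets $T_U^\pm$ cover $X_I$.

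Let $x=a+k\in X_I$, with $a\in A$ and $k\in I$. Since $K$ is belted, $k\notin\Gamma_e$. So, for one choice of sign, the points $k\pm te$ with $t>0$ small lie in the relative interior of a single face. This face contains $I$ and is not that edge. It is therefore a facet or $K$ itself.

If it is $K$, then $x\in T_O^\pm$. If it is a facet with relative interior $\Phi$, the points $x\pm te$ lie in $(A+\Phi)\cap H$, where $H$ is the plane containing $a+\Phi$. This set either belongs to $\mathcal O$ or is contained in $O$. In both cases $x$ lies in some $T_U^\pm$, because $x\notin B$. ∎

## E Proof of Theorem 4

**Showing (a).** The set $A^\epsilon$ is the image of $A\times K$ under addition. So the σ-projective subsets of $\mathbb R^d$ form a stable σ-algebra. Under the hypothesis, the isomorphism theorem places it inside $\mathscr U$.

**Showing (c).** Let $\mathcal A$ be stable. Apply Lemma 1 three times, to the induced norms, to obtain subspaces $\mathbb R^d=V_0\supset V_1\supset V_2\supset V_3$ with $\dim V_n=d-2n$.

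Suppose that $\mathcal A$ contains all $\mathbf\Pi^1_n$ subsets of $V_n$, as it does for $n=0$. By Lemma 1, it contains all $\mathbf\Sigma^1_{n+1}$ subsets of $V_{n+1}$, and hence their complements in $V_{n+1}$. So $\mathcal A$ contains all $\mathbf\Sigma^1_3$ subsets of $V_3$. Since $V_3$ contains a line, (c) follows.

**Showing (b).** We show that a stable σ-algebra can simulate every continuous self-map of a Cantor set of positive length. The geometric input is the following lemma.

**Lemma 8.** *For the norms in (b), there are vectors $c$ and $v\neq0$, a nondegenerate compact interval $T$, and continuous maps $w,m:T\to\mathbb R^d$ such that, for all $t,t'\in T$,*

$$w(t)\in\Gamma_v,\qquad m(t)-c-tv\in\Gamma_v,\qquad m(t)-w(t')\in K\iff t=t'.$$

**Proof.** It suffices to work in a coordinate subspace. For $p\in\{1,\infty\}$, take $T=[0,1]$, $v=(1,-1,0,0)$ and $m(t)=w(t)+c+tv$, with the following choices.

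- For $p=\infty$, let $w(t)=(1,1,t,-t)$ and $c=(0,0,1,1)$. Then $\|m(t)-w(t')\|=1+|t-t'|$.
- For $p=1$, let $w(t)=(0,0,t,1-t)$ and $c=(0,1,0,0)$. Then $\|m(t)-w(t')\|=1+2|t-t'|$.

In both cases $\|w(t)\|=1$ and $\|w(t)+sv\|>1$ for $s\ne0$, so $w(t)\in\Gamma_v$.

For $1<p<\infty$, take $v=(0,0,1)$ and $c=(2,0,0)$. Then $\Gamma_v$ is the $\ell_p$ unit circle in the horizontal plane. For $x\in[1,2]$, let

$$q(x)=\big(x,\ (1-(2-x)^p)^{1/p},\ 0\big)\in c+\Gamma_v.$$

The function $\|q\|^p=x^p+1-(2-x)^p$ increases strictly from $1$. The function $(q_2/q_1)^p$ has derivative $p$ at $x=1$. So on a short compact interval just to the right of $1$, both $a=\|q\|-1$ and $q/\|q\|$ are injective functions of $x$, and $0<a<1$.

Use $t=(1-a^p)^{1/p}$ as the parameter, and set $w(t)=q/\|q\|$ and $m(t)=q+tv$. The first two conditions are clear. By the triangle inequality,

$$\|m(t)-w(t')\|^p=\|q-w(t')\|^p+t^p\ge a^p+t^p=1.$$

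By strict convexity, equality holds exactly when $w(t')=q/\|q\|$, that is, when $t'=t$. ∎

Let $\mathcal A$ be stable, and fix a Cantor set $Q\subset\operatorname{int}T$ of positive length. The family

$$\mathcal A_Q=\{E\subset Q:\ c+Ev\in\mathcal A\}$$

is a σ-algebra on $Q$ containing the Borel sets.

**Lemma 9.** *If $E\in\mathcal A_Q$ and $f:Q\to Q$ is continuous, then $f(E)\in\mathcal A_Q$.*

**Proof.** Let $g:Q\to\mathbb R$ be continuous and so small that $\tau(r)=r-g(r)\in T$ for all $r\in Q$. Define

$$x_0(r)=c+rv,\quad x_1(r)=m(\tau(r))+g(r)v,\quad x_2(r)=w(\tau(r))+g(r)v,\quad x_3(r)=g(r)v.$$

The first two conditions of Lemma 8 give

$$x_1(r)-x_0(r')\in K\iff r=r',\qquad x_2(r)-x_3(r')\in K\iff g(r)=g(r').$$

By the third condition and compactness, $\omega(\rho)=\inf\{\|m(t)-w(t')\|-1:|t-t'|\ge\rho\}$ is a modulus. If $g$ is sufficiently flat and $r\ne r'$, then $|\tau(r)-\tau(r')|\ge|r-r'|/2$ and $|g(r)-g(r')|\,\|v\|<\omega(|r-r'|/2)$. Hence

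$$x_1(r)-x_2(r')\in K\iff r=r'.$$

For any $D\subset Q$, we can thus pass from $x_i(D)$ to $x_{i+1}(D)$ by thickening and then intersecting with the compact set $x_{i+1}(Q)$. If $g$ is injective, we can pass back in the same way. Therefore

$$D\in\mathcal A_Q\ \Longrightarrow\ g(D)v\in\mathcal A,\tag{5}$$

and the converse holds when $g$ is injective.

Since $Q$ is homeomorphic to $\mathcal C$, Lemma 3 gives an injection $\iota:Q\to\mathbb R$ such that both $\iota$ and $\iota\circ f$ are sufficiently small and flat. Apply (5) with $g=\iota\circ f$ and $D=E$. Then apply its converse with $g=\iota$ and $D=f(E)$. ∎

To finish, let $\mathcal D$ be the family of subsets $E$ of Polish spaces $X$ such that $f^{-1}(E)\in\mathcal A_Q$ for every Borel map $f:Q\to X$. This family contains the Borel sets and is closed under complements, countable unions and Borel preimages.

It is also closed under Borel images. Let $E\subset X$ be a nonempty member of $\mathcal D$, and let $h:X\to X'$ and $f:Q\to X'$ be Borel. Choose a homeomorphism $(p_1,p_2):Q\to Q^2$ and a Borel surjection $\theta:Q\to X$. Then

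$$f^{-1}(h(E))=p_1\big(\{r\in Q:\ \theta(p_2(r))\in E,\ \ h(\theta(p_2(r)))=f(p_1(r))\}\big),$$

which belongs to $\mathcal A_Q$ by Lemma 9.

Thus $\mathcal D$ contains all σ-projective sets, and $\mathcal A_Q$ contains all σ-projective subsets of $Q$. If the members of $\mathcal A$ are measurable for the uniform distribution on the segment $c+Tv$, these subsets of $Q$ are Lebesgue measurable. Since $Q$ has positive length, the isomorphism theorem extends this to all σ-projective sets of reals. This proves (b). The equiconsistency statement follows from (a), (b), (c) and (S3). ∎
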